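\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcounter{head}
\newcommand{\head}[1]{\par\vskip\baselineskip\noindent
  \refstepcounter{head}\textbf{\large\thehead. #1:~}}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large\bf Products of Random $2\times2$ Matrices\\[1mm]
Near the Identity: A Short Derivation}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}\it
We give an elementary proof of the formula of Jackson, Lautrup,
Johansen and Nielsen for the limiting distribution of a product of
$N$ real $2\times2$ matrices $1+\sqrt{\tau/N}\,X_j$. The $X_j$ are
independent and identically distributed, with uncorrelated elements
of zero mean and unit variance. The proof follows a single vector
through the product and uses two contour integrations. It needs
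neither a diffusion equation nor a completeness theorem, and it also
shows that the limit exists.
\end{abstract}

\head{Introduction}\label{sIntroduction}
A long product of independent random numbers close to unity is
approximately log-normal. For $2\times2$ matrices the corresponding
distribution was found by Jackson, Lautrup, Johansen and
Nielsen~\cite{JLJN}. They assume that a limit exists, derive a
diffusion equation for it, and solve this equation by singular
Sturm--Liouville theory. The expansion that they need is a case of the
inversion theorem for the Jacobi transform; see refs.~\cite{Ko,FJ}.
It can also be obtained from the Plancherel theorem for
$SL(2,\mathbb R)$, as in Mori's calculation of the heat
kernel~\cite{Mori}, or from the spectral resolution of the Maass
Laplacian~\cite{Fay,Oshima}, of which ref.~\cite{GWZZ} has a recent
account. Each of these routes rests on the completeness of a system of
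eigenfunctions, and each requires a separate limit theorem, such as
that of ref.~\cite{Berger}, to connect the answer with the matrix
product.

Our purpose is to prove the formula without either ingredient. We fix
$\tau>0$ and consider
\begin{align}\label{eProduct}
Y_N=(1+\epsilon X_1)(1+\epsilon X_2)\cdots(1+\epsilon X_N)~,
\qquad \epsilon=\sqrt{\tau/N}~,
\end{align}
where the $X_j$ are independent copies of a real $2\times2$ matrix $X$
with
\begin{align}\label{eMoments}
\av{X_{ij}}=0~,\qquad \av{X_{ij}X_{kl}}=\delta_{ik}\delta_{jl}~.
\end{align}
Under these assumptions alone, we show that $Y_N$ converges in
distribution to the law given in ref.~\cite{JLJN}. The idea is to use
the proposed density as a smoothing kernel. For parameter $s$, it is a
superposition of functions whose averages can be found by following
one vector, and this shows that convolution with $Y_N$ changes $s$
into $s+\tau$ in the limit. For $s\to0$ it tends to a
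$\delta$-function. These two facts identify the limit.

Several of the devices are old. The use of a single vector is familiar
from the theory of Lyapunov exponents~\cite{Newman}, and spherical
functions served as characteristic functions already in
ref.~\cite{KTS}. The integral \eqref{eClosed} below is the heat kernel
formula of McKean~\cite{McKean} for $n=0$, and of Fay and
Oshima~\cite{Fay,Oshima} in general. Ref.~\cite{SS} deduces it from
Fay's spectral theorem, while Bonnefont~\cite{Bonnefont} checks its
subelliptic counterpart against the heat equation and the initial
condition. Here we pass directly from the Jacobi expansion to this
integral by Cauchy's theorem.

Section~\ref{sAverages} treats the single vector, and
section~\ref{sAngles} introduces the angular variables and the
proposed density. Its behaviour for $s\to0$ is the subject of
section~\ref{sInitial}, and the theorem follows in
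section~\ref{sSolution}. The contour integrations are carried out in
the Appendix. Beyond elementary analysis we use only Pfaff's
transformation and the Poisson sum of a Gaussian, both stated where
they occur.

\head{Averages}\label{sAverages}
Let $M_j=1+\epsilon X_j$ if $\|\epsilon X_j\|\le\frac12$ in operator
norm, and let $M_j=1$ otherwise. The probability that this alters any
factor of \eqref{eProduct} is at most
\begin{align*}
N\,{\rm Prob}\bigl(\|\epsilon X\|>\tfrac12\bigr)
\le4\tau\av{\|X\|^2\,{\bf 1}_{\|\epsilon X\|>1/2}}\to0~.
\end{align*}
We may therefore take $Y_N=M_1\cdots M_N$, which lies in the group
$GL^+$ of real $2\times2$ matrices of positive determinant.

Identify $\mathbb R^2$ with $\mathbb C$. Fix $\xi\in\mathbb R$,
$n\in\mathbb Z$ and $\nu\in\mathbb C$. For $Y\in GL^+$ with
determinant $D$, and for a vector $v\ne0$, put
\begin{align}\label{eCocycle}
\frac{Yv}{v\sqrt D}=e^{u+i\beta}~,\qquad
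c(Y,v)=D^{i\xi}\,e^{(2\nu-1)u+in\beta}~,
\end{align}
with $u$ and $\beta$ real. The definition gives
\begin{align}\label{eChain}
c(YZ,v)=c(Y,Zv)\,c(Z,v)~.
\end{align}

Consider first a single factor $M$. Rotate the axes so that the first
points along $v$. The new elements $x_{ij}$ of $X$ still obey
\eqref{eMoments}, and to second order
\begin{align*}
\log D&=\epsilon(x_{11}+x_{22})
 -\tfrac12\epsilon^2(x_{11}^2+2x_{12}x_{21}+x_{22}^2)~,\\
u+i\beta&=\epsilon(x_{11}+ix_{21})
 -\tfrac12\epsilon^2(x_{11}+ix_{21})^2-\tfrac12\log D~.
\end{align*}
The linear terms of $(\log D,u,\beta)$ are centred and uncorrelated,
with variances $\epsilon^2(2,\frac12,1)$. The quadratic terms have
means $\epsilon^2(-1,\frac12,0)$. As a function of the matrix
$\epsilon x$, the quantity $c(M,v)$ is smooth for
$\|\epsilon x\|\le\frac12$ and equal to $1$ elsewhere. It thus differs
from its quadratic Taylor polynomial by at most a constant times
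$\min(\|\epsilon X\|^2,\|\epsilon X\|^3)$, whose average is
$o(\epsilon^2)$ by dominated convergence. Hence, uniformly in $v$,
\begin{align}\label{eStep}
\av{c(M,v)}=1+\frac{\lambda\tau}N+o\Bigl(\frac1N\Bigr)~,\qquad
\lambda=-\xi^2-i\xi+\nu^2-\frac14-\frac{n^2}2~.
\end{align}

Now use \eqref{eChain} to average over one factor at a time, starting
from the left. Since $|c|$ is the function \eqref{eCocycle} with
parameters $(0,0,\re\nu)$, eqn.~\eqref{eStep} shows that
$\av{|c(M_k\cdots M_N,v)|}$ is bounded uniformly in $k$, $N$ and $v$.
The averages $a_k=\av{c(M_k\cdots M_N,v)}$ therefore satisfy
$a_k=(1+\lambda\tau/N)a_{k+1}+o(1/N)$, uniformly in $k$ and $v$, with
$a_{N+1}=1$. It follows that
\begin{align}\label{eVector}
\av{c(Y_N,v)}\to e^{\lambda\tau}~,\qquad \av{|c(Y_N,v)|}\le C~,
\end{align}
uniformly in $v$, where $C$ depends on $(\xi,n,\nu)$ only through
$\re\nu$.

We note in passing that the determinant can be treated in this way for
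$d\times d$ matrices obeying \eqref{eMoments}. There
$\av{(\tr X)^2}=\av{\tr X^2}=d$, so
$\av{D^{i\xi}}\to e^{-(\xi^2+i\xi)\tau d/2}$, and $\log D$ becomes
Gaussian with mean $-\tau d/2$ and variance $\tau d$.

\head{Angular variables}\label{sAngles}
A real $2\times2$ matrix acts on $\mathbb C$ as $Yv=Av+B\bar v$, and
$D=|A|^2-|B|^2$. For $D>0$ we may write
\begin{align}\label{eAngles}
\begin{split}
A&=\tfrac12(Y_{11}+Y_{22})+\tfrac i2(Y_{21}-Y_{12})
  =\sqrt D\,e^{i\theta}\cosh\psi~,\\
B&=\tfrac12(Y_{11}-Y_{22})+\tfrac i2(Y_{21}+Y_{12})
  =\sqrt D\,e^{i\phi}\sinh\psi~,
\end{split}
\end{align}
with $\psi\ge0$, and we set $z=\cosh2\psi$. These are the variables of
ref.~\cite{JLJN}, up to the immaterial change
$\phi\to\frac\pi2-\phi$. Inversion of $Y$ sends $(D,z,\theta)$ to
$(1/D,z,-\theta)$. Lebesgue measure on the four matrix elements is
$dY=d|A|^2\,d|B|^2\,d\theta\,d\phi=\frac12D\,dD\,dz\,d\theta\,d\phi$.
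Because $Y\to YZ$ has Jacobian $(\det Z)^2$, the measure
\begin{align}\label{eHaar}
dm=\frac{dY}{\pi D^2}=\frac{dD}D\,dz\,d\theta\,\frac{d\phi}{2\pi}
\end{align}
is invariant under right multiplication.

Let $\Phi(Y)$ be the mean of $c(Y,v)$ over the circle $|v|=1$. By
\eqref{eChain} and \eqref{eVector}, for every $Z\in GL^+$,
\begin{align}\label{ePhi}
\av{\Phi(Y_NZ)}\to e^{\lambda\tau}\Phi(Z)~,\qquad
\av{|\Phi(Y_NZ)|}\le C_Z~,
\end{align}
where again $C_Z$ depends on $(\xi,n,\nu)$ only through $\re\nu$. To
calculate $\Phi$, observe that $Yv/(v\sqrt D)=e^{i\theta}w$, where
$w=\cosh\psi+e^{i\chi}\sinh\psi$ has positive real part and
$\chi=\phi-\theta-2\arg v$ is uniformly distributed. Thus
\begin{align}\label{eCircle}
\Phi(Y)=D^{i\xi}e^{in\theta}g_{n,\nu}(z)~,\qquad
g_{n,\nu}(z)=\int_0^{2\pi}\frac{d\chi}{2\pi}\,
w^{\nu+(n-1)/2}\,\bar w^{\,\nu-(n+1)/2}~.
\end{align}
The function $g_{n,\nu}$ is entire in $\nu$, is even in $n$ (let
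$\chi\to-\chi$), and obeys $|g_{n,\nu}|\le e^{|2\re\nu-1|\psi}$. Expand
both powers in binomial series, and then use Pfaff's transformation
${}_2F_1(a,b;1;x)=(1-x)^{-a}{}_2F_1\bigl(a,1-b;1;\frac x{x-1}\bigr)$,
valid for $0\le x<1$. This gives
\begin{align}\label{eJacobi}
g_{n,\nu}(z)&=(\cosh\psi)^{2\nu-1}\,
{}_2F_1\bigl(\tfrac{1+n}2-\nu,\tfrac{1-n}2-\nu;1;\tanh^2\psi\bigr)
\nonumber\\
&=\Bigl(\frac{1+z}2\Bigr)^{n/2}
{}_2F_1\bigl(\tfrac{n+1}2-\nu,\tfrac{n+1}2+\nu;1;\tfrac{1-z}2\bigr)~.
\end{align}
In particular, $g_{n,\nu}$ is even in $\nu$. The last hypergeometric
function is, by definition, the Jacobi function
$P^{(0,n)}_{\nu-(n+1)/2}(z)$.

We can now write down the functions of ref.~\cite{JLJN}. For $n\ge0$,
let $\nu_k=\frac{n+1}2-k$, and let $\mu_n(t)$ be $t\tanh\pi t$ for
even $n$ and $t\coth\pi t$ for odd $n$. Introduce the measure
$\sigma_n=\sigma_{-n}$ by
\begin{align}\label{eSigma}
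\int h\,d\sigma_n=\sum_{k=1}^{\lfloor n/2\rfloor}\nu_k\,h(\nu_k)
+\int_0^\infty\mu_n(t)\,h(it)\,dt~.
\end{align}
For $s>0$ define
\begin{align}
F(D,s)&=\frac1{D\sqrt{4\pi s}}
 \exp\left[-\frac{(\log D+s)^2}{4s}\right]~,\label{eF}\\
G_n(z,s)&=\int e^{(\nu^2-1/4-n^2/2)s}\,g_{n,\nu}(z)\,d\sigma_n(\nu)~,
 \label{eGn}\\
G(z,\theta,s)&=\frac1{2\pi}\sum_{n=-\infty}^\infty
 G_n(z,s)\,e^{in\theta}~.\label{eG}
\end{align}
Each $G_n$ is continuous for $z\ge1$ and $s>0$, by the bound on
$g_{n,\nu}$. The proposed density with respect to $dm$ is
$p_s(Y)=D\,F(D,s)\,G(z,\theta,s)$. So far this is only a definition.

\head{The initial condition}\label{sInitial}
We show that $p_s$ tends to a $\delta$-function at the identity. In
the Appendix we prove that, for $\psi>0$,
\begin{align}\label{eClosed}
G_n(z,s)=\frac{e^{-(n^2/2+1/4)s}}{\sqrt{\pi s^3}}
\int_\psi^\infty\frac{u\,e^{-u^2/s}\cosh n\gamma}
{\sqrt{\cosh^2u-\cosh^2\psi}}\,du~,\qquad
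\cosh\gamma=\frac{\cosh u}{\cosh\psi}~.
\end{align}
Here $0\le\gamma\le u$. Since
$\cosh^2u-\cosh^2\psi=\sinh(u-\psi)\sinh(u+\psi)\ge u^2-\psi^2$, we
have for any $a>0$
\begin{align}\label{eGauss}
\int_\psi^\infty\frac{u\,e^{-u^2/a}\,du}{\sqrt{\cosh^2u-\cosh^2\psi}}
\le\frac{\sqrt{\pi a}}2\,e^{-\psi^2/a}~.
\end{align}
Three properties follow, the bounds extending to $\psi=0$ by
continuity.

First, $|n|\gamma\le n^2s/3+3u^2/(4s)$, so \eqref{eGauss} with $a=4s$
yields
\begin{align}\label{eUniform}
0\le G_n(z,s)\le s^{-1}e^{-n^2s/6}~.
\end{align}
The series \eqref{eG} therefore converges uniformly. The function
$p_s(Y)$ is real, jointly continuous in $s$ and $Y$, and bounded for
each $s$.

Second, put $r=\cosh\psi$, so that $dz=4r\,dr$. Exchanging the order
of integration and using
$\int_1^{\cosh u}4r\,(\cosh^2u-r^2)^{-1/2}dr=4\sinh u$, we find
\begin{align}\label{eMass}
\int p_s\,dm=\int_1^\infty G_0\,dz
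=\frac{4e^{-s/4}}{\sqrt{\pi s^3}}
\int_0^\infty u\,e^{-u^2/s}\sinh u\,du=1~.
\end{align}

Third, recall the Poisson sum for the periodic Gaussian, valid also
for complex $\theta$,
\begin{align*}
\Theta_s(\theta)=\frac1{2\pi}\sum_n e^{-n^2s/2+in\theta}
=\frac1{\sqrt{2\pi s}}\sum_j e^{-(\theta+2\pi j)^2/(2s)}~.
\end{align*}
Inserting \eqref{eClosed} in \eqref{eG} replaces
$e^{-n^2s/2}\cosh n\gamma$ by $\re\Theta_s(\theta+i\gamma)$. The second
sum bounds the modulus of this by $e^{u^2/(2s)}\Theta_s(\theta)$, so
\eqref{eGauss} with $a=2s$ gives
\begin{align}\label{eMajorant}
|G(z,\theta,s)|\le s^{-1}e^{-\psi^2/(2s)}\,\Theta_s(\theta)~.
\end{align}
For $s\le1$ and $\delta\ge0$, the substitution $\psi=x\sqrt s$ shows
that
\begin{align*}
\int_{\psi\ge\delta}s^{-1}e^{-\psi^2/(2s)}\,dz
\le\int_{\delta/\sqrt s}^\infty2\,e^{-x^2/2}\sinh2x\,dx~.
\end{align*}
Moreover, $F$ and $\Theta_s$ are probability densities which
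concentrate at $D=1$ and $\theta=0$. Thus, as $s\to0$, the total mass
of $|p_s|\,dm$ stays bounded and its mass outside any neighbourhood of
the identity tends to zero.

Let $f$ be continuous with compact support in $GL^+$. Then
$f(WY)\to f(Y)$ uniformly in $Y$ as $W\to1$. Together with
\eqref{eMass}, the concentration just proved implies
\begin{align}\label{eSmooth}
f_s(Y):=\int f(WY)\,p_s(W)\,dm(W)\to f(Y)\qquad(s\to0)~,
\end{align}
uniformly in $Y$.

\head{Explicit solution}\label{sSolution}
Put $q_s(Y)=p_s(Y^{-1})$. Its determinantal factor is
\begin{align*}
\frac{e^{-(\log D-s)^2/(4s)}}{\sqrt{4\pi s}}
=\frac1{2\pi}\int_{-\infty}^\infty D^{i\xi}e^{-(\xi^2+i\xi)s}\,d\xi~,
\end{align*}
and $G$ is even in $\theta$. Hence
\begin{align}\label{eSuper}
q_s(Y)=\frac1{4\pi^2}\sum_n\int d\xi\int d\sigma_n(\nu)\,
e^{\lambda s}\,\Phi(Y)~,
\end{align}
with precisely the $\lambda$ of eqn.~\eqref{eStep}. Set $Y=Y_NZ$,
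average, and let $N\to\infty$. For fixed $n$, the factor
$e^{\lambda s}$ is integrable and $\re\nu$ takes only finitely many
values, so \eqref{ePhi} applies under the integrals by dominated
convergence. By \eqref{eUniform}, the $n$th term is at most a constant
times $e^{-n^2s/6}$ for all $Y$, so the limit may also be taken under
the sum. We obtain
\begin{align}\label{eShift}
\av{q_s(Y_NZ)}\to q_{s+\tau}(Z)~.
\end{align}

Substitute $Z=WY$ in \eqref{eSmooth}. Since $dm$ is right invariant,
$q_s$ is bounded and $f$ has compact support, \eqref{eShift} gives
\begin{align*}
\av{f_s(Y_N)}=\int f(Z)\av{q_s(Y_NZ^{-1})}dm(Z)
\to\int f\,p_{s+\tau}\,dm~.
\end{align*}
Consequently
\begin{align*}
\limsup_{N\to\infty}\left|\av{f(Y_N)}-\int f\,p_\tau\,dm\right|
\le\sup|f-f_s|+\int|f|\,|p_{s+\tau}-p_\tau|\,dm~,
\end{align*}
and the right side vanishes as $s\to0$. Thus
$\av{f(Y_N)}\to\int f\,p_\tau\,dm$. Taking $f\ge0$ shows that
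$p_\tau\ge0$, and by \eqref{eMass} no mass is lost, so this is
convergence in distribution. Writing out the definitions, we have
proved the following result.

\noindent{\bf Theorem.} {\it Let $\tau>0$, and let the $X_j$ be
independent copies of a real $2\times2$ matrix satisfying
\eqref{eMoments}. Then the product \eqref{eProduct} converges in
distribution to the probability measure
${\cal P}(Y,\tau)\,D\,dD\,dz\,d\theta\,d\phi/2\pi$ on $D>0$, where
\begin{align}\label{eFinal}
{\cal P}(Y,\tau)=\frac{F(D,\tau)}{2\pi D}
\left(G_0(z,\tau)+2\sum_{n=1}^\infty G_n(z,\tau)\cos n\theta\right)~,
\end{align}
$F$ is the log-normal density \eqref{eF}, and
\begin{align*}
G_n(z,\tau)=\Bigl(\frac{1+z}2\Bigr)^{n/2}e^{-(n^2/2+1/4)\tau}
\Biggl[&\sum_{k=1}^{\lfloor n/2\rfloor}
\nu_k\,P^{(0,n)}_{-k}(z)\,e^{\nu_k^2\tau}\\
&+\int_0^\infty\mu_n(t)\,P^{(0,n)}_{-(n+1)/2+it}(z)\,
e^{-t^2\tau}\,dt\Biggr]~.
\end{align*}
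Here $\nu_k=\frac{n+1}2-k$, and $\mu_n(t)$ is $t\tanh\pi t$ for even
$n$ and $t\coth\pi t$ for odd $n$.}

This is the normalization of ref.~\cite{JLJN}. By \eqref{eHaar}, the
density with respect to $dY$ is ${\cal P}/\pi$.

\head{Conclusions}\label{sConclusions}
Every part of the limiting distribution has an elementary origin. The
exponents come from a second-order expansion for one vector, and the
Jacobi functions from averaging over its direction. As the Appendix
shows, the discrete and continuous weights are the residues and the
values of a single tangent. The same argument proves that the limit
exists, and it does not require the elements of $X$ to be bounded or
mutually independent.

\head{Appendix}\label{sAppendix}
We prove \eqref{eClosed}. Both sides are even in $n$, so let $n\ge0$.
Fix $\psi>0$ and $s>0$, and put $h(\nu)=e^{\nu^2s}g_{n,\nu}(z)$. The
quantity to be calculated is
$S=\int h\,d\sigma_n=e^{(n^2/2+1/4)s}G_n$.

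We first absorb the discrete terms by moving the contour, a familiar
device (compare refs.~\cite{Oshima,SS}). The function
\begin{align*}
\rho(\nu)=-\nu\tan\pi(\nu-n/2)
\end{align*}
is even and regular on the imaginary axis, where $\rho(it)=\mu_n(t)$.
Its poles in $0\le\re\nu\le n/2$ are the points $\nu_k$,
$1\le k\le\lfloor n/2\rfloor$, with residues $\nu_k/\pi$. The function
$h$ is even and entire, with Gaussian decay in vertical strips. The
integral in \eqref{eSigma} is therefore
$\frac1{2i}\int\rho h\,d\nu$ along the imaginary axis, and moving this
line to $\re\nu=n/2$ adds exactly the discrete sum. Hence
\begin{align}\label{eLine}
S=-\frac i2\int_{-\infty}^\infty
\nu\,e^{\nu^2s}\,\tanh(\pi t)\,g_{n,\nu}(z)\,dt~,
\qquad\nu=\frac n2+it~.
\end{align}

Next, write $w=e^{u+i\beta}$ in \eqref{eCircle}. As $\chi$ runs from
$0$ to $\pi$, the variable $u$ decreases from $\psi$ to $-\psi$, and
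$0\le\beta<\pi/2$. The equation $|w-\cosh\psi|=\sinh\psi$ becomes
$\cosh u=\cosh\psi\cos\beta$. Differentiating
$e^{2u}=\cosh2\psi+\sinh2\psi\cos\chi$ gives
$e^u\,du=-\cosh\psi\sin\beta\,d\chi$. Adding the two halves of the
circle, we obtain an integral of Mehler--Dirichlet type
(compare ref.~\cite{Ko}),
\begin{align}\label{eMehler}
\pi g_{n,\nu}(z)=\int_{-\psi}^\psi
\frac{\cos n\beta}{\cosh\psi\sin\beta}\,e^{2\nu u}\,du~.
\end{align}

To produce the factor $\tanh\pi t$, we continue into the strip
$0<\im u<\pi$. There $\cosh u$ is real only when it lies in $(-1,1)$.
With the principal branch of the arccosine, the functions
\begin{align*}
\beta(u)=\arccos\frac{\cosh u}{\cosh\psi}~,\qquad
K(u)=\frac{e^{-in\beta(u)}}{\cosh\psi\,\sin\beta(u)}
\end{align*}
are thus holomorphic in the strip, and $0<\re\beta<\pi$. They extend
continuously to its boundary, except that $K$ has inverse square-root
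singularities at $\pm\psi$ and $\pm\psi+i\pi$. Taking imaginary parts
in $\cosh u=\cosh\psi\cos\beta$ shows that $\im\beta$ and $\re u$ have
opposite signs. On the real axis, $\beta$ is real and even for
$|u|<\psi$, whereas for $\pm u>\psi$
\begin{align}\label{eOutside}
\beta=\mp i\gamma~,\qquad
K(u)=\frac{\pm i\,e^{\mp n\gamma}}{\sqrt{\cosh^2u-\cosh^2\psi}}~,
\end{align}
with $\gamma>0$ as in \eqref{eClosed}. In particular,
\eqref{eMehler} says that
$\int_{\mathbb R}(\re K)\,e^{2\nu u}du=\pi g_{n,\nu}$.

Let $\nu=n/2+it$. Since $\im\beta=-\re u+O(1)$ in the strip,
$K(u)e^{2\nu u}$ is $O(e^{-|\re u|})$ at both ends. By Cauchy's theorem
its integrals along the two edges are equal; the square-root
singularities contribute nothing. The reflection rule
$\beta(\bar u+i\pi)=\pi-\overline{\beta(u)}$ gives
$K(u+i\pi)=(-1)^n\overline{K(u)}$ for real $u$, while
$e^{2\pi i\nu}=(-1)^ne^{-2\pi t}$. Therefore
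\begin{align*}
\int_{\mathbb R}K\,e^{2\nu u}\,du
=e^{-2\pi t}\int_{\mathbb R}\overline K\,e^{2\nu u}\,du~.
\end{align*}
Inserting $K=\re K+i\im K$ and solving, we find
\begin{align}\label{eTanh}
\int_{\mathbb R}(\im K)\,e^{2\nu u}\,du
=i\pi\tanh(\pi t)\,g_{n,\nu}(z)~.
\end{align}
For $n=0$, this identity and its proof by a contour in the strip are
classical in the theory of Mehler's conical functions~\cite{Lebedev}.

Finally, substitute \eqref{eTanh} in \eqref{eLine}. The double integral
converges absolutely, and the integral over $t$ is Gaussian,
\begin{align*}
\int_{-\infty}^\infty\nu\,e^{\nu^2s+2\nu u}\,dt
=-\sqrt{\pi/s^3}\;u\,e^{-u^2/s}~.
\end{align*}
This leaves
\begin{align*}
S=\frac1{\sqrt{\pi s^3}}\int_0^\infty u\,e^{-u^2/s}\,
\frac{\im K(u)-\im K(-u)}2\,du~.
\end{align*}
The last fraction vanishes for $u<\psi$, where $K$ is even. For
$u>\psi$ it equals $\cosh n\gamma/\sqrt{\cosh^2u-\cosh^2\psi}$ by
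\eqref{eOutside}. This proves \eqref{eClosed}.

\end{document}
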